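# Separating true from censored zeros in two-part regression with a symmetric copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-part model, positive outcomes below a reporting threshold may be recorded as zeros, and the data do not show which zeros are genuine. This paper recovers the share of each kind without a parametric model for the margins, the occurrence probability or the copula. Suppose that fewer than half of the positive outcomes are censored, and that the copula of the positive part is radially symmetric with a continuous positive density. Suppose also that the copula linking the outcome to one covariate is exchangeable, smooth, and regresses to the median. Then the censored fraction, the occurrence probability, the copula and the positive-part conditional quantiles above the threshold are identified, unless that bivariate copula is a Frank copula (independence included). With one covariate and some censoring, identification does fail at every Frank copula. Counterexamples show that the two symmetries and the median condition cannot be dropped, and that the bound one half cannot be raised. When the censored fraction is positive and below a known bound smaller than one half, a rank-based estimator of it is root-$n$ asymptotically normal. Under a further Lipschitz condition, the occurrence probability is estimated with the order of stochastic error that labelled zeros would give.

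## 1 Introduction

Two-part models, which go back to Cragg (1971), describe a nonnegative outcome by asking whether it is positive and, if so, how large it is. They are standard for health expenditures and other semicontinuous data (Neelon et al., 2016), because a covariate can act differently on occurrence and on magnitude.

Copulas let both questions be studied with unspecified margins. Noh et al. (2015), Kraus and Czado (2017) and Rémillard et al. (2017) developed copula-based conditional quantile estimators, and De Backer et al. (2017) allowed for censoring. Ling et al. (2022) introduced a linear two-part quantile model. Lyu, Belalia and Hussein (2026) combined these lines of work, using one parametric copula for occurrence and another for the positive part. They proved pointwise consistency and named censored semicontinuous outcomes as the first extension to pursue.

Censoring at the lower end affects the very definition of the two parts. A small expenditure may go unreported, a loss may fall below a deductible, and a concentration may fall below a detection limit. Such values are recorded as zeros, with no censoring indicator. A two-part fit then underestimates occurrence and describes magnitude in the wrong population. Without restrictions, the probability of a true zero can be anything between zero and the probability of a recorded zero (see, for example, Papamichalis et al., 2026, Section S16.2).

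The usual remedy is a parametric distribution for the positive part (Cragg, 1971; Moulton and Halsey, 1995). Cure models with insufficient follow-up pose the mirror-image problem. There, extreme value methods extrapolate the missing tail (Escobar-Bach and Van Keilegom, 2019; Beirlant et al., 2025), and their justification requires that tail to become negligible. Nasri and Rémillard (2023) study identification of a copula parameter when margins have atoms, but not the splitting of an atom into two latent groups. We know of no published result that identifies a fixed censored fraction in the two-part model when the margins, the occurrence probability and the copula are all nonparametric.

This paper gives such a result. The identifying restriction is that the copula of the positive part has the two symmetries shared by the Gaussian and Student families. Censoring removes a strip from the rank plot, and the missing fraction is the amount needed to restore symmetry. The difficulty is that censoring also distorts both unknown margins, so several amounts might work. Our main theorem covers smooth positive copulas that regress to the median, with less than half of the positive part censored. It shows that two different amounts can work only for Frank's family. An infinitesimal version of the argument yields root-$n$ estimation.

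Several ingredients have precedents. Trimming to restore symmetry is the idea behind Powell's (1986) estimator and the trim-and-fill method of Duval and Tweedie (2000), both of which assume symmetry on a known scale. Frank (1979) characterized his family by two associativity equations, and our rigidity lemma is in that spirit, although it assumes only finitely many sections of such equations. Truncated copulas are studied by Durante and Jaworski (2012) and Hofert (2021), and the closure of Frank's family under truncation is known. We use the relative local dependence of Sukeda and Sei (2024), whose constancy is known to characterize that family, and we follow it along orbits as is customary in hyperbolic dynamics. Our estimation criterion resembles the associativity statistic of Bücher et al. (2012).

Section 2 presents the model, the identification theorem and the estimators. Section 3 gives examples and counterexamples, and Section 4 concludes. The theorems are proved in the Appendix.

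## 2 The proposed method

### 2.1 Semicontinuous outcomes with censored zeros

Let $\boldsymbol X=(X_1,\dots,X_d)$ take values in a fixed product of open intervals $\mathcal X_1\times\dots\times\mathcal X_d$, and let $Y^*\ge0$ be the outcome. Write
$$
p_0=P(Y^*=0)<1,\qquad \pi_0(\boldsymbol x)=P(Y^*=0\mid \boldsymbol X=\boldsymbol x).
$$
Given $Y^*>0$, suppose that $Y^*$ has a continuous distribution function $G$, and that the distribution function $F_j$ of $X_j$ is a homeomorphism of $\mathcal X_j$ onto $(0,1)$. For a fixed threshold $L>0$, we observe $\boldsymbol X$ and
$$
Y=Y^*\,\mathbb I(Y^*>L).
$$
Put
$$
q=G(L),\qquad r=1-q,\qquad \beta=q/r .
$$
Thus $q$ is the censored fraction of the positive part, and $\beta$ is the number of censored positives per recorded positive. For $y\ge L$,
$$
1-p_0=(1+\beta)P(Y>0),\qquad
S(y\mid\boldsymbol x):=P(Y^*>y\mid \boldsymbol X=\boldsymbol x,Y^*>0)=\frac{P(Y>y\mid\boldsymbol X=\boldsymbol x)}{1-\pi_0(\boldsymbol x)}. \tag{1}
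$$
The conditional $\tau$-quantile $Q^+(\tau\mid\boldsymbol x)$ of the positive part satisfies
$$
\max\{Q^+(\tau\mid\boldsymbol x),L\}=\inf\{y\ge L:S(y\mid\boldsymbol x)\le1-\tau\}.
$$
Censoring does not affect those quantiles of $Y^*$ given $\boldsymbol X$ that exceed $L$. What it obscures is their decomposition into occurrence and magnitude.

### 2.2 Symmetric copula model and identification

Given $Y^*>0$, set $U_j=1-F_j(X_j)$ and $V=1-G(Y^*)$. Almost surely, a positive outcome is recorded exactly when $V<r$. Let $D$ and $C$ be the distribution functions of $(\boldsymbol U,V)$ and $(U_1,V)$.

**Assumption 2.1 (model).**

(i) $D$ is radially symmetric: $(\boldsymbol 1-\boldsymbol U,1-V)$ has the law of $(\boldsymbol U,V)$.

(ii) $C$ is exchangeable: $C(u,v)=C(v,u)$.

(iii) $0\le q<1/2$.

**Assumption 2.2 (regularity of the true law).**

(i) $D$ has a continuous positive density on $(0,1)^{d+1}$.

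(ii) $C$ has a positive, three times continuously differentiable density $c$ on $(0,1)^2$. The derivatives $\partial_1C$ and $\partial_2C$ exist and are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$, respectively.

(iii) $C$ regresses to the median: the conditional median $M(v)$, defined by $\partial_2C\{M(v),v\}=1/2$, satisfies $|M(v)-1/2|<|v-1/2|$ for all $v\in(0,1)$ with $v\ne1/2$.

Under Assumption 2.1(i), $D$ is simply the copula of the positive part. Exchangeability is required for one covariate only, and nothing is assumed about the form of $\pi_0$. Assumption 2.2 allows unbounded densities and tail dependence. Its last condition says that the median covariate rank is less extreme than the outcome rank on which it is conditioned.

Let $\xi_\theta(x)=(1-e^{-\theta x})/\theta$, with $\xi_0(x)=x$. The *Frank copula* with parameter $\theta\in\mathbb R$ is defined by
$$
\xi_\theta\{C(u,v)\}=\xi_\theta(u)\,\xi_\theta(v)/\xi_\theta(1). \tag{2}
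$$
The case $\theta=0$ is independence.

**Theorem 2.3.** *Let the law of $(\boldsymbol X,Y^*)$ satisfy Assumptions 2.1 and 2.2.*

*(a) Suppose that $C$ is not a Frank copula. Then every law that satisfies Assumption 2.1 and yields the same distribution of $(\boldsymbol X,Y)$ has the same $q$, $p_0$, $D$ and $F_1,\dots,F_d$, and the same $G$ on $[L,\infty)$. For almost every value $\boldsymbol x$ of $\boldsymbol X$, it also has the same $\pi_0(\boldsymbol x)$ and $\max\{Q^+(\cdot\mid\boldsymbol x),L\}$.*

*(b) Suppose that $d=1$, that $q>0$ and that $C$ is Frank with parameter $\theta$. Then the law of $(X,Y)$ itself satisfies both assumptions, with no censoring and with Frank parameter $r\theta$. Hence $q$ and $p_0$ are not identified.*

*Proof.* See Appendix A.3. ∎

The competing law in (a) need not satisfy Assumption 2.2. This is why an estimator can search over all symmetric explanations of the data without smoothing.

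### 2.3 The proposed estimator

Let $K$ be the copula of $(-X_1,-Y)$ given $Y>0$. We call it the *recorded copula*. By Sklar's theorem,
$$
K\{\phi(u),b\}=C(u,rb)/r,\qquad \phi(u)=C(u,r)/r. \tag{3}
$$
Put $m=\phi(r)$. Exchangeability gives
$$
K(m,s)=\phi(rs),\qquad K\{K(m,s),t\}=C(rs,rt)/r, \tag{4}
$$
and the last expression is symmetric in $(s,t)$.

For any bivariate copula, write $\bar K(a,b)=b-K(1-a,b)$ for its mirror image. The two symmetries make $\bar C$ exchangeable, and its recorded copula is $\bar K$. With $\bar m=1-\phi(q)$, it follows that $\bar K\{\bar K(\bar m,s),t\}$ is symmetric in $(s,t)$ and that
$$
\bar K(\bar m,s)=1-\phi(1-rs). \tag{5}
$$
Since $r(1+\beta)=1$, we also have $K(m,b)+\bar K(\bar m,1+\beta-b)=1$ for $b\in[\beta,1]$.

For a candidate $\vartheta'=(m',\bar m',\beta')$, let $b'_s=\beta'+(1-\beta')s$ and collect the three restrictions in
$$
\Gamma(K,\vartheta')(s,t)=
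\begin{pmatrix}
K\{K(m',s),t\}-K\{K(m',t),s\}\\
\bar K\{\bar K(\bar m',s),t\}-\bar K\{\bar K(\bar m',t),s\}\\
K(m',b'_s)+\bar K(\bar m',b'_{1-s})-1
\end{pmatrix}.
$$
Assumption 2.1 alone implies $\Gamma(K,\vartheta)=0$ at $\vartheta=(m,\bar m,\beta)$. Below, $\|\cdot\|$ is the norm of $L^2([0,1]^2;\mathbb R^3)$.

Consider $n$ independent observations, of which $N$ have $Y>0$, and let $P_n$ be their empirical measure. Fix a bound $\bar q<1/2$ and set $\Theta=[0,1]^2\times[0,\bar q/(1-\bar q)]$. Estimation has three steps.

(a) Let $K_N$ be the empirical copula of $(-X_1,-Y)$ among the recorded positives, interpolated bilinearly from the grid $\{0,1/N,\dots,1\}^2$. It is a genuine copula. Take a measurable minimizer $\widehat\vartheta$ of $\|\Gamma(K_N,\cdot)\|$ over $\Theta$, with last coordinate $\widehat\beta$, and put
$$
\widehat q=\widehat\beta/(1+\widehat\beta),\qquad \widehat p_0=1-(1+\widehat\beta)N/n .
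$$

(b) Set aside the $\lfloor\widehat\beta N\rfloor$ observations with the largest outcomes, and call their index set $\mathcal T$. Let $\widehat W_j$ be the empirical distribution function of $X_j$ among the remaining recorded positives, and put $\widehat R_j=\widehat W_j^{-1}\circ(1-\widehat W_j)$. For a box $B=\prod_j(x_j^-,x_j^+]$, estimate the censored mass $H(B)=P(\boldsymbol X\in B,\,0<Y^*\le L)$ by reflection:
$$
\widehat H(B)=n^{-1}\#\{i\in\mathcal T:\widehat R_j(x_j^+)<X_{ij}\le\widehat R_j(x_j^-)\text{ for all }j\}.
$$

(c) With $B_n=\prod_j(x_j-h,x_j+h]$, put
$$
\widehat\pi_0(\boldsymbol x)=\frac{P_n(\boldsymbol X\in B_n,Y=0)-\widehat H(B_n)}{P_n(\boldsymbol X\in B_n)},\qquad
\widehat S(y\mid\boldsymbol x)=\frac{P_n(\boldsymbol X\in B_n,Y>y)}{P_n(\boldsymbol X\in B_n,Y>0)+\widehat H(B_n)} .
$$
Inverting $\widehat S$ gives the positive-part quantiles above $L$. Only this last step uses a bandwidth.

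### 2.4 Large-sample properties

For $\gamma\in(0,1)$, define $\varepsilon_N=N^{-1/2}\{25+3\sqrt{\log(1/\gamma)/2}\}$ and
$$
\mathcal I_N=\{\beta'/(1+\beta'):\vartheta'\in\Theta,\ \|\Gamma(K_N,\vartheta')\|\le6\varepsilon_N\}.
$$

**Theorem 2.4.** *Let Assumption 2.1 hold with $q\le\bar q$.*

*(a) For every $N\ge1$, $P(q\in\mathcal I_N\mid N)\ge1-\gamma$.*

*(b) If Assumption 2.2 holds and $C$ is not Frank, then $(\widehat q,\widehat p_0)\to(q,p_0)$ in probability.*

*(c) If in addition $0<q<\bar q$, then $\sqrt n(\widehat q-q,\widehat p_0-p_0)$ converges in distribution to a centered normal vector, and $\mathcal I_N$ has diameter $O_P(n^{-1/2})$.*

*Proof.* See Appendix A.4, where (12) gives the limit of $\widehat\vartheta$. ∎

Part (a) needs no smoothness and remains valid at Frank copulas. Its constants are very conservative. Its role is to show that one confidence set can be valid over the whole model with $q\le\bar q$ and still shrink at the parametric rate under the conditions of (c).

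**Theorem 2.5.** *Let the conditions of Theorem 2.4(c) hold. For $E=\{1,\dots,d\}$ and for each singleton $E=\{j\}$, suppose that $P(\boldsymbol U_E\in\cdot\,,V\le v\mid Y^*>0)$ has a density that is locally Lipschitz in $(\boldsymbol u_E,v)$ on the open unit cube. Suppose that each $F_j$ has a finite positive derivative at $x_j$, that $h\to0$, and that $nh^{\max(d,2)}\to\infty$. Then*
$$
\big|\widehat\pi_0(\boldsymbol x)-P(Y^*=0\mid\boldsymbol X\in B_n)\big|
+\sup_{y\ge L}\big|\widehat S(y\mid\boldsymbol x)-P(Y^*>y\mid\boldsymbol X\in B_n,Y^*>0)\big|
=O_P\{(nh^d)^{-1/2}\}.
$$

*Proof.* See Appendix A.5. ∎

This is the usual order of stochastic error for local averaging when $Y^*$ is observed. The remaining error is the ordinary smoothing bias.

## 3 Examples and counterexamples

### 3.1 Copulas covered

Consider a bivariate elliptical law with correlation parameter $|\rho|<1$ whose joint and marginal densities are positive and three times continuously differentiable. Its copula has both symmetries, and the partial derivatives are continuous by Scheffé's lemma. If $F$ is its standardized margin, then $M(v)=F\{\rho F^{-1}(v)\}$, so it regresses to the median.

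For Frank's copula with $\theta\neq0$,
$$
e^{-\theta M(v)}=\frac{e^{-\theta v}+e^{-\theta}}{1+e^{-\theta v}} .
$$
Here $|M'|<1$, so Assumption 2.2(iii) holds. This $M$ is nonconstant and stays away from $0$ and $1$, which no elliptical $M$ above does.

Theorem 2.3(a) therefore applies to all these elliptical copulas except independence, without knowledge of the generator. In particular, it applies to nondegenerate Gaussian and Student copulas in any dimension, provided that $C$ is not the independence copula. These also satisfy the Lipschitz condition of Theorem 2.5.

The bivariate conditions are preserved by finite mixtures, because Assumption 2.2(iii) amounts to $\partial_2C(1-v,v)<1/2<\partial_2C(v,v)$ for $v>1/2$.

### 3.2 Sharpness of the conditions

Take $d=1$. Two pairs $(C,q)$ and $(C',q')$ with positive densities and the same recorded copula always give rise to observationally equivalent laws. Indeed, choosing $X=1-\phi(U)$ and $Y^*=Lr/V$ in each model makes the recorded positives agree. Give the recorded positives mass one, and let $\nu$ and $\nu'$ be the covariate measures of the censored positives. Assign true zeros $\nu'$ to the first model and $\nu$ to the second, and normalize. It is thus enough to exhibit such pairs with $q\ne q'$.

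To check that a density $f$ does not have a Frank copula, we use its relative local dependence $f^{-1}\partial_1\partial_2\log f$. This is invariant under increasing transformations of the margins and equals $2\theta$ for Frank's copula (Sukeda and Sei, 2024).

*The bound one half.* Let $C$ satisfy all the bivariate conditions, but let $q>1/2$. Take a smooth probability density $\omega$, symmetric about $1/2$, with compact support in $(r,q)$. For $\epsilon>0$, the copula of $\{c(u,v)+\epsilon\,\omega(u)\omega(v)\}/(1+\epsilon)$ satisfies the same conditions. The conditional law on $\{v<r\}$ is unchanged, while $1-q'=r/(1+\epsilon)$.

*Radial symmetry.* For $0<q<1/2$, use the same construction with $\omega$ supported in $(r,1)$ and $\epsilon$ small. The competitor is exchangeable and has $q<q'<1/2$.

*Exchangeability.* Let $C_\sigma$ be the copula of $(V+\sigma Z,V)$, where $V$ is uniform and $Z$ is an independent standard normal variable. It is smooth and radially symmetric. It regresses to the median because the density of $V+\sigma Z$ is below one. Its relative local dependence is not constant. Yet $(C_\sigma,q)$ and $(C_{\sigma/r},0)$ have the same recorded copula.

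*Regression to the median.* Put $x_-=\max(-x,0)$. For $1\le\ell<2$, consider the density on $\mathbb R^2$ proportional to
$$
\exp\{-(x-y)^2-x_-^4y_-^4-(\ell-x)_-^4(\ell-y)_-^4\},
$$
and record the region $\{y<1\}$. The copula has both symmetries and satisfies Assumption 2.2(i)–(ii). It is not Frank, since the relative local dependence is proportional to $e^{(x-y)^2}$ for $0<x,y<1$. On the recorded region the displayed expression does not involve $\ell$. The censored fraction increases strictly with $\ell$, and it stays below $1/2$ because the median of $y$ is $\ell/2$.

## 4 Concluding remarks

Under Assumptions 2.1 and 2.2, and outside Frank's family, the ranks of the recorded positives determine what fraction of the positive outcomes were recorded as zeros. In particular, the recorded copula has both symmetries if and only if $q=0$. The symmetry tests of Genest et al. (2012) and Genest and Nešlehová (2014) can therefore serve, within the model, as tests for censored zeros.

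The results have clear limits. Radially asymmetric copulas such as Clayton's are not covered. The restriction $\Gamma(K,\vartheta)=0$ can be checked from data, but symmetry of the censored part remains an assumption. The limit theory is pointwise, and precision should be expected to deteriorate near Frank's family. We have not studied efficiency or finite-sample performance, nor the rate at $q=0$ or identification at exactly $q=1/2$.

## Appendix: Proofs

Assumptions 2.1 and 2.2 hold throughout, except in the proof of Theorem 2.4(a).

### A.1 Two invariants

Assumption 2.2(ii) gives $\partial_1C(u,v)=\int_0^vc(u,z)\,dz$ for every $u\in(0,1)$, and similarly for $\partial_2C$. Hence $\phi$ is a homeomorphism of $[0,1]$ with a continuous positive derivative on $(0,1)$. Let $\mu$ and $k$ be the measure and density of $K$. By (3),
$$
\partial_1K\{\phi(u),b\}=\frac{\partial_1C(u,rb)}{\partial_1C(u,r)},\qquad
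\partial_2K\{\phi(u),b\}=\partial_2C(u,rb),\qquad
k\{\phi(u),b\}=\frac{c(u,rb)}{\phi'(u)}. \tag{6}
$$
All three functions are continuous and positive on $(0,1)^2$. The copula $\bar C$ satisfies the same bivariate conditions as $C$, so statements about $K$ also apply to $\bar K$.

Put $\kappa_C=c^{-1}\partial_1\partial_2\log c$ and $\kappa\{\phi(u),b\}=r\kappa_C(u,rb)$. The function $\kappa$ is continuously differentiable. For every rectangle $E=[a,a']\times[b,b']\subset(0,1)^2$,
$$
\int_E\kappa\,d\mu=\log\frac{k(a,b)\,k(a',b')}{k(a,b')\,k(a',b)} . \tag{7}
$$
Define the continuous functions
$$
\eta=\partial_1\kappa/\partial_1K,\qquad \zeta=\partial_2\kappa/\partial_2K .
$$
The counterparts of $\kappa$ and $\eta$ for $\bar K$ are $-\kappa(1-a,b)$ and $\eta(1-a,b)$.

Call $m'\in(0,1]$ a *symmetry point* of $K$ if $f=K(m',\cdot)$ satisfies $K\{f(s),t\}=K\{f(t),s\}$ for all $s,t$. Differentiating in $s$ then gives
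$$
\partial_1K\{f(s),t\}\,f'(s)=\partial_2K\{f(t),s\},\qquad 0<s,t<1. \tag{8}
$$

**Lemma A.1.** *If $m'$ is a symmetry point, then $\sigma(a,b)=(f(b),f^{-1}(a))$ is an involution of $(0,m')\times(0,1)$ that preserves $\mu$. Moreover, $\kappa\circ\sigma=\kappa$, $\zeta\circ\sigma=\eta$ and $\eta\circ\sigma=\zeta$.*

*Proof.* The map $\sigma$ exchanges $(0,f(s)]\times(0,t]$ and $(0,f(t)]\times(0,s]$, which have equal mass. So it preserves $\mu$, and $k\{f(s),t\}f'(s)=k\{f(t),s\}f'(t)$. The right side of (7) is therefore the same for $E$ and $\sigma E$, which gives $\kappa\{f(s),t\}=\kappa\{f(t),s\}$. Differentiate this in $s$ and divide by (8) to get $\eta=\zeta\circ\sigma$. The last identity follows because $\sigma$ is an involution. ∎

### A.2 Rigidity

**Lemma A.2.** *Suppose that $m_2<m_1$ are symmetry points of $K$, that $\bar m_2<\bar m_1$ are symmetry points of $\bar K$, and that $m_2+\bar m_2>1$. Then $C$ is a Frank copula.*

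*Proof. Step 1: two measure-preserving maps.* Let $f_i$ and $\sigma_i$ correspond to $m_i$. On $(0,m_2)\times(0,1)$, define
$$
A_+(a,b)=\sigma_1\sigma_2(a,b)=(\alpha_+(a),g_+(b)),\qquad \alpha_+=f_1\circ f_2^{-1},\quad g_+=f_1^{-1}\circ f_2 .
$$
Since $f_2<f_1$ on $(0,1]$, we have $\alpha_+(a)>a$, and $g_+(b)<b$ for $b\in(0,1]$. By Lemma A.1, $A_+$ preserves $\mu$, $\kappa$ and $\eta$.

Apply the same construction to $\bar K$ and reflect back. This gives a map $A_-(a,b)=(\alpha_-(a),g_-(b))$ on $(1-\bar m_2,1)\times(0,1)$ that preserves $\mu$, $\kappa$ and $\eta$. It satisfies $\alpha_-(a)<a$, and $g_-(b)<b$ for $b\in(0,1]$. Both maps take values in $(0,1)^2$, and their components are continuous and strictly increasing.

*Step 2: forward orbits.* Choose $p\in(1-\bar m_2,m_2)$. Let $T$ equal $A_+$ where $a\le p$ and $A_-$ where $a>p$. Put $J=[\alpha_-(p),\alpha_+(p)]$, a compact subinterval of $(0,1)$.

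The map $T$ sends $J\times(0,1)$ into itself. An orbit that starts to the left of $J$ moves right and cannot jump over $J$. It cannot stay to the left forever, since $\alpha_+$ has no fixed point in $(0,p]$. The same holds from the right. So every orbit enters $J\times(0,1)$.

The second coordinate of every orbit decreases to zero, because $\max(g_+,g_-)$ is continuous and lies strictly below the identity.

*Step 3: backward orbits.* Put $J_1=[\alpha_-(p),p]$ and $J_2=[p,\alpha_+(p)]$. The sets $\alpha_+(J_1)$ and $\alpha_-(J_2)$ are closed subintervals of $J$ that contain its right and left endpoints, respectively.

Suppose that they are disjoint, and let $b_0=\max\{g_+(1),g_-(1)\}<1$. Then
$$
\mu\{J\times(0,1)\}=\mu[A_+\{J_1\times(0,1)\}]+\mu[A_-\{J_2\times(0,1)\}]\le\mu\{J\times(0,b_0)\},
$$
which contradicts $k>0$. Hence the two intervals cover $J$.

Let $b_1=\min\{g_+(1/2),g_-(1/2)\}$. By the covering property, every $(a,b)\in J\times(0,b_1)$ is the image under $A_+$ or $A_-$ of a point of $J\times(b,1/2)$. Repeating this reaches $J\times[b_1,1/2]$ in finitely many steps. Otherwise the second coordinates would increase to a limit $b_\infty>0$ with $b_\infty\le\max(g_+,g_-)(b_\infty)$, which is impossible.

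*Step 4: $\kappa$ is constant.* By Steps 2 and 3, every value of $\eta$ is attained on the compact set $J\times[b_1,1/2]$. So $|\eta|\le M_0$ on $(0,1)^2$ for some finite $M_0$, and
$$
|\kappa(a,b)-\kappa(p,b)|\le M_0|K(a,b)-K(p,b)|\le M_0b .
$$
Since $p<m_2$ and $\zeta=\eta\circ\sigma_2$, we also have $|\partial_2\kappa(p,b)|\le M_0\,\partial_2K(p,b)\le M_0$. Thus $\kappa_0=\lim_{b\downarrow0}\kappa(p,b)$ exists, and
$$
|\kappa(a,b)-\kappa_0|\le2M_0b\quad\text{on }(0,1)^2 .
$$
Now $\kappa$ is constant along each forward orbit, and $b\to0$ along it. Therefore $\kappa\equiv\kappa_0$.

It follows that $\kappa_C$ is constant on $(0,1)\times(0,r)$. By radial symmetry and $r>1/2$, it equals a constant $2\theta$ on all of $(0,1)^2$.

*Step 5: $C$ is Frank.* We include this known implication because no boundary regularity of $c$ has been assumed. Let $C_1=\partial_1C$, so that $\partial_2C_1=c$. The equation $\partial_1\partial_2\log c=2\theta c$ shows that $\partial_1\log c-2\theta C_1$ is a continuous function $\lambda(u)$ of $u$ alone. Hence
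$$
\partial_1c=\partial_2(\lambda C_1+\theta C_1^2).
$$
Integrate over $[u_0,u]\times[v_0,v]$ and let $v_0\downarrow0$. Bounded convergence yields $\partial_1C_1=\lambda C_1+\theta C_1^2$, that is, $\partial_1(\log C_1-\theta C)=\lambda(u)$.

So $\partial_1\{\xi_\theta(C)\}=C_1e^{-\theta C}$ is a function of $u$ times a function of $v$. Integrating from $u=0$, the same is true of $\xi_\theta(C)$. The uniform margins then force (2). ∎

### A.3 Proof of Theorem 2.3

**Lemma A.3.** *If $C$ is not Frank, then $\vartheta$ is the only zero of $\Gamma(K,\cdot)$ in $[0,1]^2\times[0,1)$. Moreover, $m+\bar m>1$.*

*Proof.* Let $(m',\bar m',\beta')$ be a zero. By continuity, the three identities hold everywhere. The third reads
$$
K(m',b)+\bar K(\bar m',1+\beta'-b)=1,\qquad \beta'\le b\le1. \tag{9}
$$
At the two endpoints it gives $m',\bar m'\ge1-\beta'>0$. It also gives $m'=1-\bar K(\bar m',\beta')>1-\bar m'$. Thus $m'$ and $\bar m'$ are symmetry points of $K$ and $\bar K$, and $m'+\bar m'>1$. This applies in particular to $\vartheta$.

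Let $b^*=(1+\beta')/2$ and $a^*=K(m',b^*)=1-\bar K(\bar m',b^*)\in(0,1)$. Differentiating (9) at $b^*$ shows that $\partial_2K(m',b^*)$ and $\partial_2\bar K(\bar m',b^*)$ have a common value $\delta$. Apply (8) to $K$ and to $\bar K$ at $s=t=b^*$:
$$
\delta\,\partial_1K(a^*,b^*)=\partial_2K(a^*,b^*),\qquad
\delta\,\partial_1K(a^*,b^*)=1-\partial_2K(a^*,b^*).
$$
Hence $\partial_2K(a^*,b^*)=1/2$. By (6), $a^*=\phi\{M(v^*)\}$, where $v^*=rb^*=(1+\beta')/\{2(1+\beta)\}$. Together with (4) and (5), this gives
$$
\begin{aligned}
K(m,b^*)-K(m',b^*)&=\phi(v^*)-\phi\{M(v^*)\},\\
\bar K(\bar m,b^*)-\bar K(\bar m',b^*)&=\phi\{M(v^*)\}-\phi(1-v^*).
\end{aligned}
$$

If $\beta'>\beta$, then $v^*>1/2$, and both right sides are positive by Assumption 2.2(iii). So $m'<m$ and $\bar m'<\bar m$. If $\beta'<\beta$, both right sides are negative, so $m'>m$ and $\bar m'>\bar m$. In either case Lemma A.2 makes $C$ a Frank copula.

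Therefore $\beta'=\beta$. Then $v^*=1/2$, and $M(1/2)=1/2$ by radial symmetry. Both right sides vanish, so $m'=m$ and $\bar m'=\bar m$. ∎

*Proof of (a).* A competing law has the same $K$, and by Section 2.3 it supplies a zero of $\Gamma(K,\cdot)$ with last coordinate below one. By Lemma A.3 it has the same $\beta$, hence the same $q$.

Under either law, $\{Y^*>0,V<q\}$ is almost surely the event that $Y$ lies in the top fraction $\beta$ of the recorded positives. The functions
$$
W_j(x)=P(X_j\le x\mid Y^*>0,\ q<V<r)
$$
are therefore common to both laws. They are continuous, and strictly increasing on $\mathcal X_j$ by Assumption 2.2(i).

Let $R_j=F_j^{-1}\circ(1-F_j)$ and $\boldsymbol R(\boldsymbol x)=(R_j(x_j))_j$. Radial symmetry says that $(\boldsymbol R(\boldsymbol X),1-V)$ has the law of $(\boldsymbol X,V)$ given $Y^*>0$. Consequently, under either law,
$$
R_j=W_j^{-1}\circ(1-W_j),\qquad H(B)=P\{\boldsymbol R(\boldsymbol X)\in B,\ Y^*>0,\ V<q\}. \tag{10}
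$$
So $H$ is common to both laws, and so is $P(\boldsymbol X\in\cdot\,,Y^*>0)=P(\boldsymbol X\in\cdot\,,Y>0)+H$. This determines $p_0$, $\pi_0$ and the $F_j$.

Equation (1) then determines $S$ and the quantiles above $L$. Also, $1-G(y)=rP(Y>y\mid Y>0)$ for $y\ge L$. Hence $D$ is determined on $\{v\le r\}$, and everywhere by radial symmetry.

*Proof of (b).* By (2) and (3), $\xi_\theta\{rK(a,b)\}=\xi_\theta(ra)\xi_\theta(rb)/\xi_\theta(r)$. Since $\xi_\theta(rx)=r\xi_{r\theta}(x)$, the copula $K$ is Frank with parameter $r\theta$. Frank copulas are smooth, have both symmetries, and regress to the median by Section 3.1. So $Y$ can itself serve as the latent outcome, with censored fraction zero. ∎

### A.4 Proof of Theorem 2.4

Copulas are 1-Lipschitz in each argument. Thus $\Gamma(K',\vartheta')(s,t)$ is Lipschitz in $\vartheta'$, uniformly over copulas $K'$ and over $(s,t)$. Replacing $K$ by $K'$ changes the three components by at most $4$, $4$ and $2$ times $\|K'-K\|_\infty$. Therefore
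$$
\|\Gamma(K',\vartheta')-\Gamma(K,\vartheta')\|\le6\|K'-K\|_\infty,\qquad
\|\Gamma(K,\widehat\vartheta)\|\le12\|K_N-K\|_\infty . \tag{11}
$$
The second inequality uses the first twice, together with $\Gamma(K,\vartheta)=0$.

*Proof of (a).* Given $N$, the probability integral transforms of the recorded pairs $(-X_1,-Y)$ form an independent sample from $K$. Let $\Delta$ be the supremum distance between their empirical distribution function and $K$. In each coordinate the $i$th order statistic is within $\Delta$ of $i/N$, so $|K_N-K|\le3\Delta$ on the grid. Bilinear interpolation adds at most $1/N$.

By symmetrization, $E\Delta\le2N^{-1}E\max_{i,j}|S_{ij}|$, where $S_{ij}$ sums independent random signs over the observations with ranks at most $(i,j)$. For rectangular partial sums of a two-parameter array of independent centered variables, $E\max_{i,j}S_{ij}^2\le16\,ES_{NN}^2$ (Wichura, 1969). Applying this conditionally on the ranks gives $E\Delta\le8/\sqrt N$.

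McDiarmid's bounded differences inequality gives $P(\Delta>E\Delta+t)\le e^{-2Nt^2}$. So $\|K_N-K\|_\infty\le\varepsilon_N$ with probability at least $1-\gamma$. On that event, (11) shows that $q\in\mathcal I_N$.

*Proof of (b).* The preceding bound gives $\|K_N-K\|_\infty=O_P(n^{-1/2})$. Now use (11), the compactness of $\Theta$ and Lemma A.3.

*Proof of (c).* Here $\vartheta$ is interior to $\Theta$. Put $f=K(m,\cdot)$, $w=\partial_1K(m,\cdot)$ and $b_s=\beta+(1-\beta)s$. Define $\bar f$ and $\bar w$ likewise from $(\bar K,\bar m)$.

*Step 1: expansion.* Let $\epsilon_i\downarrow0$ and $z_i\to z$ in $\mathbb R^3$. Let $K^{(i)}$ be copulas such that $(K^{(i)}-K)/\epsilon_i$ converges uniformly to a continuous function $Z$. Then
$$
\epsilon_i^{-1}\Gamma(K^{(i)},\vartheta+\epsilon_iz_i)\to\Lambda Z+\dot\Gamma z\quad\text{in }L^2 .
$$
Convergence holds at each $(s,t)\in(0,1)^2$ by the chain rule, and it is dominated by the Lipschitz bounds.

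To describe the limit, let $\mathcal A[\psi]=\psi(s,t)-\psi(t,s)$ and $\bar Z(a,b)=-Z(1-a,b)$. For $z=(z^{(1)},z^{(2)},z^{(3)})$,
$$
\Lambda Z=\begin{pmatrix}
\mathcal A[Z\{f(s),t\}+\partial_1K\{f(s),t\}Z(m,s)]\\
\mathcal A[\bar Z\{\bar f(s),t\}+\partial_1\bar K\{\bar f(s),t\}\bar Z(\bar m,s)]\\
Z(m,b_s)+\bar Z(\bar m,b_{1-s})
\end{pmatrix},
$$
$$
\dot\Gamma z=\begin{pmatrix}
z^{(1)}\mathcal A[\partial_1K\{f(s),t\}\,w(s)]\\
z^{(2)}\mathcal A[\partial_1\bar K\{\bar f(s),t\}\,\bar w(s)]\\
z^{(1)}w(b_s)+z^{(2)}\bar w(b_{1-s})+z^{(3)}f'(b_s)
\end{pmatrix}.
$$
The last row uses $f'(b_s)=\bar f'(b_{1-s})$, which follows from (9).

*Step 2: $\dot\Gamma$ is injective.* Suppose that $\dot\Gamma z=0$. By continuity this holds throughout $(0,1)^2$. If $z^{(1)}\ne0$, the first row and (8) give
$$
\partial_2K\{f(s),t\}=\partial_1K\{f(s),t\}\,\frac{w(s)f'(t)}{w(t)},\qquad 0<s,t<1. \tag{$*$}
$$

Suppose first that $z^{(1)}\ne0$ and $z^{(2)}=0$. The third row makes $w/f'$ constant on $(\beta,1)$. By $(*)$ and (4), $\partial_1C=\partial_2C$ on $(q,r)^2$. The two symmetries also give
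$$
\partial_1C(1-v,v)=\partial_2C(v,1-v)=1-\partial_2C(1-v,v).
$$
Hence $M(v)=1-v$ on $(q,r)$, contrary to Assumption 2.2(iii). The same argument for $\bar C$ excludes $z^{(1)}=0$, $z^{(2)}\ne0$.

Suppose next that both are nonzero. Put
$$
\Phi(a)=\int_a^m\frac{dx}{w\{f^{-1}(x)\}},\qquad \chi(t)=\int_t^1\frac{f'(x)}{w(x)}\,dx .
$$
By $(*)$, $K$ is constant along the level curves of $\Phi(a)+\chi(t)$ in $(0,m)\times(0,1)$. Follow the curve through $(a,t)$ as its second coordinate increases. Its first coordinate decreases, but remains at least $K(a,t)>0$. The curve therefore reaches the top edge, where its first coordinate equals $K(a,t)$. Thus
$$
\Phi\{K(a,t)\}=\Phi(a)+\chi(t).
$$
For every $m'\in(0,m)$, it follows that $\Phi[K\{K(m',s),t\}]=\Phi(m')+\chi(s)+\chi(t)$, so $m'$ is a symmetry point of $K$. Likewise, every $\bar m'\in(0,\bar m)$ is a symmetry point of $\bar K$. Since $m+\bar m>1$, these can be chosen with $m'+\bar m'>1$. Lemma A.2 then makes $C$ Frank, a contradiction.

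So $z^{(1)}=z^{(2)}=0$, and the third row gives $z^{(3)}=0$.

*Step 3: the limit law.* Steps 1 and 2, Lemma A.3 and compactness give a constant $c_0>0$ such that
$$
\|\Gamma(K,\vartheta')\|\ge c_0|\vartheta'-\vartheta|\quad\text{for all }\vartheta'\in\Theta .
$$
By (11), $|\widehat\vartheta-\vartheta|\le12\|K_N-K\|_\infty/c_0$. Similarly, every $\vartheta'$ admitted in $\mathcal I_N$ lies within $6(\varepsilon_N+\|K_N-K\|_\infty)/c_0$ of $\vartheta$. This proves the bound on the diameter.

By (6), $\partial_1K$ and $\partial_2K$ are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$. Under exactly this condition, the empirical copula process converges weakly, in the supremum norm, to a centered Gaussian process $\mathbb K$ with continuous paths (Segers, 2012, Proposition 3.1). Interpolation changes the empirical copula by $O(1/N)$, so $\sqrt N(K_N-K)$ has the same limit.

Take an almost sure representation of this convergence. The sequence $\sqrt N(\widehat\vartheta-\vartheta)$ is then bounded. By Step 1 and the minimizing property of $\widehat\vartheta$, each of its limit points minimizes $z\mapsto\|\Lambda\mathbb K+\dot\Gamma z\|$. That minimizer is unique by Step 2. Hence
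$$
\sqrt N(\widehat\vartheta-\vartheta)\rightsquigarrow-(\dot\Gamma^*\dot\Gamma)^{-1}\dot\Gamma^*\Lambda\mathbb K, \tag{12}
$$
where $\dot\Gamma^*$ is the adjoint. The limit is centered normal.

The convergence holds conditionally on $N$, so it is joint with, and independent of, the normal limit of $\sqrt n\{N/n-P(Y>0)\}$. The delta method finishes the proof. ∎

### A.5 Proof of Theorem 2.5

Apply $F_j$ to the $j$th covariate and to the box. The estimators are unchanged. Now $R_j(x)=1-x$, and $B_n=\prod_jI_j$ shrinks to an interior point with $|I_j|\asymp h$. In the probabilities below, estimated quantities are held fixed, and events involving $V$ include $Y^*>0$.

We use the following maximal inequality. Over a class of sets of bounded VC dimension, all contained in a deterministic set $E_n$,
$$
\sup|P_n-P|=O_P\big[\{P(E_n)/n\}^{1/2}\big] \tag{13}
$$
(van der Vaart and Wellner, 1996, Theorem 2.14.1).

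Let $\widehat v$ be the largest $V_i$ with $i\in\mathcal T$. The recorded $V_i$ are uniform on $(0,r)$, so Theorem 2.4(c) gives $\widehat v=q+O_P(n^{-1/2})$. By (13), $\|\widehat W_j-W_j\|_\infty=O_P(n^{-1/2})$.

The density of $W_j$ is positive and locally Lipschitz. Also, $\widehat W_j\circ\widehat R_j=1-\widehat W_j$, since there are no ties. Let $\widehat I_j$ be the interval obtained by applying $\widehat R_j$ to the endpoints of $I_j$. By (10), its endpoints are within $O_P(n^{-1/2})=o_P(h)$ of those of $1-I_j$.

The intervals $I_j$ and $\widehat I_j$ contain equally many observations with $\widehat v<V<r$. With probability tending to one, each lies in a deterministic interval of length $O(h)$. By (13),
$$
P(X_j\in\widehat I_j,\ \widehat v<V<r)=P(X_j\in I_j,\ \widehat v<V<r)+O_P(\sqrt{h/n}).
$$
By the Lipschitz condition, replacing $\widehat v$ by $q$ costs $O_P(h/\sqrt n)$. Radial symmetry then shows that the $W_j$-masses of $\widehat I_j$ and $1-I_j$ differ by $O_P(\sqrt{h/n})$.

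The averages of a Lipschitz function over two boxes whose corners differ by $\epsilon$ differ by $O(\epsilon)$. Applying this to the density of $W_j$ gives
$$
|\widehat I_j|/|I_j|=1+O_P\{(nh)^{-1/2}\}.
$$
Now apply (13) and the same averaging argument in dimension $d$, and use (10):
$$
\widehat H(B_n)=P\Big(\boldsymbol X\in\prod_j\widehat I_j,\ V\le\widehat v\Big)+O_P(\sqrt{h^d/n})
=H(B_n)+O_P\Big(\frac{h^d}{\sqrt{nh}}+\sqrt{\frac{h^d}{n}}\Big).
$$
Since $d\ge1$, the remainder is $O_P(\sqrt{h^d/n})$.

Finally, Assumption 2.2(i) bounds $P(\boldsymbol X\in B_n,Y>0)$ below by a constant multiple of $h^d$. Both population denominators, $P(\boldsymbol X\in B_n)$ and $P(\boldsymbol X\in B_n,Y^*>0)$, are at least that large. By (13) and the last display, every term in $\widehat\pi_0$ and $\widehat S$ has error $O_P\{(nh^d)^{-1/2}\}$ relative to its population denominator, uniformly in $y\ge L$. The theorem follows. ∎
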